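# A Short Proof of the Regret Bound for Group-Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cella and Pontil [2021] state a regret bound of order $M(\mathbf w)M_{\max}\sqrt{N/M_{\min}}$ for group-sparse linear bandits under a compatibility condition. We show that the statement is false for their doubly-robust policy, which can incur regret of order $N^{3/4}/\log N$ with two arms. We then prove the full bound, under the same assumptions, for a different policy. The key observation is that compatibility leaves only a few features that can be relevant, and these can be found without looking at any reward. One supermartingale then controls the regret. The proof takes about a page and uses no oracle inequality, matrix concentration or confidence set. We also give a short proof of the corrected group-lasso oracle inequalities and recover the multi-task and meta-learning rates.

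## 1 INTRODUCTION

In a linear contextual bandit, a learner repeatedly chooses one of $K$ feature vectors and observes a noisy linear function of its choice. When there are many features, one hopes for a regret that depends only on those that affect the reward. Group sparsity is a useful form of this hope, because it covers families of tasks that share their relevant features.

The main theorem of Cella and Pontil [2021, Theorem 2] concerns this setting. We refer to their paper as CP. Suppose that the groups have sizes between $M_{\min}$ and $M_{\max}$, and that $M(\mathbf w)$ of them are relevant. The theorem asserts that, with probability at least $1-2\delta$, a doubly-robust group-lasso policy $\pi^{DR}$ has regret
$$R(N,\mathbf w)\le O\left(\frac{M(\mathbf w)M_{\max}\sqrt N}{\sqrt{M_{\min}}}\right).\tag{1}$$
According to the complete statement in Appendix B of CP, the notation hides a factor $\sqrt{\log G\log N}/\phi$. Here $G$ is the number of groups and $\phi$ is a compatibility constant.

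**Research Objectives and Challenges.** Our goal is an elementary proof of (1). The argument in CP combines an oracle inequality, a transfer of compatibility to random matrices, a variance bound for pseudo-rewards, and an induction taken from Kim and Paik [2019]. The variance bound fails. Kim and Paik assume a noise level of order $(\log N/N)^{1/4}$, whereas CP allow unit noise, for which the pseudo-reward at round $n$ has variance of order $\sqrt n$. We show that (1) itself fails for $\pi^{DR}$. So **we do not prove the theorem literally as stated, since it is false**. We keep its assumptions and its bound, and change the policy.

**Previous Work.** The sparse bandit bound of Abbasi-Yadkori et al. [2012] grows with the square root of the ambient dimension. The lasso policies of Bastani and Bayati [2020], Oh et al. [2021] and Lee et al. [2024] avoid this, but need margin or symmetry conditions that CP do not assume.

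The second phase of our policy is the Feel-Good Thompson Sampling of Zhang [2022]. The potential function and the decoupling inequality in our proof are his, and the latter is related to the information ratio of Russo and Van Roy [2016]. Li et al. [2026] obtain high-probability bounds for this method from exponential moments and Markov's inequality, as we do. Flynn et al. [2025] combine it with subset-selection priors in the style of Alquier and Lounici [2011], and get an expected regret that grows with $\sqrt K$. Selecting coordinates by their empirical variance is familiar from sparse PCA [Johnstone and Lu, 2009].

We claim none of these tools, and we prove what we use of them. What we add is the counterexample, and the observation that such a selection removes both the ambient dimension and $K$ under the assumptions of CP.

**Contributions and Organization.** Section 2 fixes the setting. Section 3 gives the corrected oracle inequalities, which are the other main result of CP. Nothing later depends on them. Section 4 states the counterexample and our main result, Theorem 2. Section 5 treats multiple tasks. The proofs for Sections 3 and 4 are in Appendices A and B, and the proof of Theorem 2 can be read on its own.

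## 2 PRELIMINARIES

We keep the labels that CP give to their assumptions. All norms are Euclidean, and $[N]=\{1,\dots,N\}$.

### 2.1 LINEAR CONTEXTUAL BANDITS

At round $n\in[N]$ the learner sees the arms $\mathcal K_n=(\mathbf x_{1,n},\dots,\mathbf x_{K,n})$ in $\mathbb R^M$. It chooses one of them, $\mathbf x_n$, and observes $y_n=\mathbf x_n^\top\mathbf w+\eta_n$. Conditionally on everything that precedes this observation, $\mathbb E e^{t\eta_n}\le e^{t^2/2}$ for all real $t$. We write
$$h_n(\boldsymbol\theta)=\max_{\mathbf x\in\mathcal K_n}\mathbf x^\top\boldsymbol\theta,\qquad r_n=h_n(\mathbf w)-\mathbf x_n^\top\mathbf w,\qquad R(N,\mathbf w)=\sum_{n=1}^N r_n .$$
Ties are broken by a fixed rule. The average arm is $\bar{\mathbf x}_n=\frac1K\sum_k\mathbf x_{k,n}$.

**Assumption A** (i.i.d. Arms)**.** *The tuples $\mathcal K_1,\dots,\mathcal K_N$ are i.i.d., every arm has norm at most $1$, and $\|\mathbf w\|\le1$.*

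Arms within a round may be dependent. CP leave implicit the bound on $\mathbf w$ and the fact that whole tuples are i.i.d. Both are assumptions of Kim and Paik [2019], whose lemmas their proof invokes.

### 2.2 SPARSITY

**Assumption B** (Jointly Sparse Tasks)**.** *The union $J$ of the supports of the task vectors $\mathbf w_1,\dots,\mathbf w_T\in\mathbb R^d$ has cardinality $s\ge1$.*

For a single task, let $\mathcal G_1,\dots,\mathcal G_G$ partition $[M]$. Put $M_j=|\mathcal G_j|$, and let $\mathbf v^j$ be the restriction of a vector $\mathbf v$ to $\mathcal G_j$.

**Assumption C** (Group Sparsity)**.** *The set $J=\{j:\mathbf w^j\ne0\}$ has cardinality $M(\mathbf w)\ge1$.*

In particular, $\mathbf w$ has at most $M(\mathbf w)M_{\max}$ nonzero coordinates. We exclude $\mathbf w=0$ because every policy then has zero regret.

## 3 GROUP-LASSO INEQUALITIES WITH MARTINGALE NOISE

Let $\mathbf X_n$ have rows $\mathbf x_1^\top,\dots,\mathbf x_n^\top$ and let $\mathbf y_n=(y_1,\dots,y_n)^\top$. Given weights $\lambda_j>0$, the group lasso is
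$$\widehat{\mathbf w}_n\in\arg\min_{\mathbf v}\Big\{\frac1n\|\mathbf X_n\mathbf v-\mathbf y_n\|^2+2\sum_{j}\lambda_j\|\mathbf v^j\|\Big\}.\tag{2}$$

**Definition 1** (Compatibility)**.** *A positive semi-definite matrix $\Sigma$ is compatible with constant $\phi>0$ if*
$$\phi^2\sum_{j\in J}\|\Delta^j\|^2\le\Delta^\top\Sigma\Delta\quad\text{whenever}\quad\sum_{j\notin J}\lambda_j\|\Delta^j\|\le3\sum_{j\in J}\lambda_j\|\Delta^j\| .$$

This is Definition 1 of CP, with the factor $1/n$ absorbed into $\Sigma$.

**Theorem 1** (Oracle Inequalities)**.** *Let the $\mathbf x_i$ be chosen adaptively, with $\|\mathbf x_i^j\|^2\le M_j$ for all $i,j$. Let $\delta\in(0,1)$ and $\lambda_j\ge4\sqrt{M_j\log(2G/\delta)/n}$. With probability at least $1-\delta$, if $\mathbf X_n^\top\mathbf X_n/n$ is compatible with constant $\phi$, then*
$$\frac1n\|\mathbf X_n(\widehat{\mathbf w}_n-\mathbf w)\|^2\le\frac9{\phi^2}\sum_{j\in J}\lambda_j^2,\qquad \sum_{j\in[G]}\|(\widehat{\mathbf w}_n-\mathbf w)^j\|\le\frac4{\phi^2}\,\frac{\sum_{j\in J}\lambda_j^2}{\min_{j\in[G]}\lambda_j}.$$

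**Remark 1.** Theorem 1 of CP has the threshold $\sqrt{M_j\log(G/\delta)/n}$, and its second inequality has $1/\phi$ and a minimum over $J$. Appendix A shows that each of the three needs a correction. We do not claim that the factor $4$ in our threshold is sharp.

## 4 GROUP-SPARSE BANDIT POLICY

**Assumption D.** *The matrix $\Sigma=\mathbb E[\bar{\mathbf x}_n\bar{\mathbf x}_n^\top]$ is compatible with constant $\phi$.*

### 4.1 THE DOUBLY-ROBUST POLICY

The policy $\pi^{DR}$ starts from $\widehat{\mathbf w}_0=0$. At round $n$ it plays a uniformly random arm with probability $\epsilon_n$, and otherwise the arm that is greedy for $\widehat{\mathbf w}_{n-1}$. During the first $z_N=\Theta(\log N)$ rounds, $\epsilon_n=1$. Afterwards,
$$\epsilon_n=\widetilde\lambda\,\frac{M}{\phi\sqrt{M_{\min}}}\sqrt{\frac{\log G}{n}},$$
where $\widetilde\lambda>0$ is a tuning constant. Let $p_n$ be the conditional probability of the arm played. The policy forms the pseudo-reward
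$$\widehat y_n=\bar{\mathbf x}_n^\top\widehat{\mathbf w}_{n-1}+\frac{y_n-\mathbf x_n^\top\widehat{\mathbf w}_{n-1}}{Kp_n}.$$
It then applies (2) to the pairs $(\bar{\mathbf x}_i,\widehat y_i)_{i\le n}$, with $\lambda_j=\sqrt{M_j\log(G/\delta)/n}$.

**Proposition 1** (Counterexample)**.** *Fix $\widetilde\lambda>0$, $\delta\in(0,1)$ and $M=G\ge2$. Let the arms be $\mathbf e_1$ and $\mathbf 0$ in every round, let the noise be independent standard Gaussian, and let $\mathbf w=\mathbf e_1/(N^{1/4}\log N)$. For all large even $N$, Assumptions A, C and D hold with $M(\mathbf w)=1$ and $\phi=1/2$, and $\pi^{DR}$ satisfies*
$$\mathbb P\left[R(N,\mathbf w)\ge\frac{N^{3/4}}{8\log N}\right]\ge\frac14 .$$

Apart from $N$, every quantity in the bound of CP is fixed in this example. For $\delta<1/8$ it therefore contradicts (1), whatever logarithmic factors are allowed.

### 4.2 SCREENING AND SAMPLING

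We use Assumption D only once. If $w_i\neq0$, the coordinate vector $\mathbf e_i$ lies in the cone of Definition 1. Hence
$$\mathbb E\,\bar x_{n,i}^2\ge\phi^2\qquad\text{whenever } w_i\ne0 .\tag{3}$$
But $\sum_i\bar x_{n,i}^2\le1$. So $\phi\le1$, at most $1/\phi^2$ coordinates can have such a large second moment, and we can look for them using the arms alone.

Let the integer $m$ be an upper bound on the number of nonzero coordinates of $\mathbf w$, and set
$$L=2m\log N+\log\frac1\delta,\qquad B=\frac{\sqrt{NL}}{\phi},\qquad z=\lceil B\rceil,\qquad\gamma=\frac{L}{6B}.$$

**Algorithm 1** Screen, then Sample

1. Play arbitrarily for $\min(z,N)$ rounds. If rounds remain, keep the coordinates
$$S=\Big\{i\in[M]:\ \frac1z\sum_{n\le z}\bar x_{n,i}^2\ge\frac{\phi^2}2\Big\}.$$
2. Let $q$ be the following prior. Choose a uniformly random set $A\subseteq S$ of size $\min(m,|S|)$, then a uniform point in the ball of radius $2$ about the origin of $\mathbb R^A\subseteq\mathbb R^M$.
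3. At each round $n>z$, draw $\boldsymbol\theta_n\sim q_n$ and play the arm that maximizes $\mathbf x^\top\boldsymbol\theta_n$, where
$$q_n(d\boldsymbol\theta)\propto\exp\Big(-\sum_{z<i<n}\ell_i(\boldsymbol\theta)\Big)q(d\boldsymbol\theta),\qquad \ell_i(\boldsymbol\theta)=\tfrac14(y_i-\mathbf x_i^\top\boldsymbol\theta)^2-\gamma h_i(\boldsymbol\theta).$$

**Theorem 2** (Regret Bound)**.** *Let Assumptions A, C and D hold, and let $\delta\in(0,1/2)$. For every horizon $N$, with probability at least $1-2\delta$, Algorithm 1 satisfies*
$$R(N,\mathbf w)\le\frac{16}{\phi}\sqrt{N\Big(2m\log N+\log\frac1\delta\Big)} .\tag{4}$$
*The same is true if Assumption D is replaced by its consequence (3).*

The proof has three steps. First, $S$ is small and contains the support of $\mathbf w$. Second, the exponentiated regret times the normalizing constant of the posterior grows slowly in expectation. Third, that constant cannot be small.

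**Result Discussion.** Take $m=M(\mathbf w)M_{\max}$, so that $\sqrt m\le M(\mathbf w)M_{\max}/\sqrt{M_{\min}}$. For $G\ge2$ and $N\ge3$ we have $L\le4m\log N\log(G/\delta)$, and (4) gives
$$R(N,\mathbf w)\le32\,\frac{M(\mathbf w)M_{\max}}{\phi\sqrt{M_{\min}}}\sqrt{N\log N\,\log(G/\delta)} .$$
This is (1), with the same hidden factors and with the dependence on $\delta$ made explicit. The bound (4) is in fact stronger. It grows with $\sqrt{M(\mathbf w)}$, has no burn-in term, and does not involve $K$, $M$ or $G$. The inputs $N,\delta,\phi$ and $M(\mathbf w)$ are the ones that CP need to set $z_N$.

**Remark 2.** We do not claim that $q_n$ can be sampled efficiently. For a polynomial-time policy, replace steps 2 and 3 by OFUL on the coordinates in $S$. In dimension $p$, with arms and parameter in the unit ball, OFUL has regret $O(p\sqrt N\log(N/\delta))$ with probability at least $1-\delta$ [Abbasi-Yadkori et al., 2011]. Since $|S|\le2/\phi^2$, the total is $O(B+\phi^{-2}\sqrt N\log(N/\delta))$.

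## 5 MULTI-TASK AND META-LEARNING

Consider $T$ tasks of $N_0$ rounds each, and let $\Sigma_t$ be the second-moment matrix of the average arm in task $t$. CP stack the tasks and group together the $T$ copies of each feature. Their Definition 2, applied to the expected stacked Gram matrix, asks that $T^{-1}\mathrm{diag}(\Sigma_1,\dots,\Sigma_T)$ be compatible with some constant $\bar\phi$.

**Corollary 1.** *Suppose this condition and Assumption B hold, and each task satisfies Assumption A. Let $\delta\in(0,1/2)$, and run Algorithm 1 separately on each task, with $m=s$, $\phi=\sqrt T\,\bar\phi$ and confidence parameter $\delta/T$. With probability at least $1-2\delta$,*
$$R(N_0,\mathbf w_t)\le\frac{16}{\bar\phi}\sqrt{\frac{N_0}{T}\Big(2s\log N_0+\log\frac T\delta\Big)}\qquad\text{for all }t\in[T].$$

*Proof.* Testing compatibility on coordinate vectors gives $(\Sigma_t)_{ii}\ge T\bar\phi^2$ for $i\in J$. This is (3) with $\phi=\sqrt T\,\bar\phi$. Apply Theorem 2 and a union bound. □

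**Result Discussion.** Summing over the tasks gives multi-task regret $\widetilde O(\sqrt{sTN_0}/\bar\phi)$. Applying the corollary to $T+1$ tasks gives transfer regret $\widetilde O(\sqrt{sN_0/T}/\bar\phi)$ on the last one. These imply the rates in Corollaries 1 and 2 of CP, which hide the factor $1/\bar\phi$.

Our policy shares no data between tasks, so these rates do not show a benefit of transfer. The explanation is that $\operatorname{tr}\Sigma_t\le1$ forces $\bar\phi\le1/\sqrt{sT}$. The hidden factor therefore cancels the apparent gain of $\sqrt T$.

## 6 CONCLUSIONS

The regret bound of CP fails for the doubly-robust policy, but a different policy attains it under the same assumptions, with an elementary proof. The reason is that compatibility and a Euclidean bound on the arms together make the problem low-dimensional. Our screening step needs that Euclidean bound, and it does not extend to arms that are bounded only coordinatewise. We have not determined the best regret of $\pi^{DR}$ when $\widetilde\lambda$ is allowed to depend on the horizon.

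## A PROOFS OF THEOREM 1 AND REMARK 1

*Proof of Theorem 1.* We combine the method of mixtures [see Abbasi-Yadkori et al., 2011] with the usual basic inequality [see Lounici et al., 2011].

Fix $j$ and put
$$\mathbf g=\frac1{\sqrt{nM_j}}\sum_{i\le n}\eta_i\mathbf x_i^j,\qquad \mathbf V=\frac1{nM_j}\sum_{i\le n}\mathbf x_i^j(\mathbf x_i^j)^\top .$$
Successive conditioning gives $\mathbb E\exp(\mathbf u^\top\mathbf g-\frac12\mathbf u^\top\mathbf V\mathbf u)\le1$ for every fixed $\mathbf u$. Averaging over a standard Gaussian $\mathbf u$ yields
$$\mathbb E\Big[\det(\mathbf I+\mathbf V)^{-1/2}\exp\big(\tfrac12\mathbf g^\top(\mathbf I+\mathbf V)^{-1}\mathbf g\big)\Big]\le1 .$$
Since $\operatorname{tr}\mathbf V\le1$, we have $\det(\mathbf I+\mathbf V)\le e$ and $\mathbf I+\mathbf V\preceq2\mathbf I$. Hence $\mathbb Ee^{\|\mathbf g\|^2/4}\le2$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\frac2n\|\sum_i\eta_i\mathbf x_i^j\|\le\lambda_j$ for all $j$.

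Work on this event. Let $\Delta=\widehat{\mathbf w}_n-\mathbf w$ and
$$P=\tfrac1n\|\mathbf X_n\Delta\|^2,\quad a=\sum_{j\in J}\lambda_j\|\Delta^j\|,\quad b=\sum_{j\notin J}\lambda_j\|\Delta^j\|,\quad\Lambda^2=\phi^{-2}\sum_{j\in J}\lambda_j^2 .$$
Comparing the objective (2) at $\widehat{\mathbf w}_n$ and at $\mathbf w$ gives $P\le(a+b)+2(a-b)=3a-b$. In particular $b\le3a$, so Cauchy–Schwarz and compatibility give $a\le\Lambda\sqrt P$. It follows that $P\le9\Lambda^2$ and $a+b\le4\Lambda\sqrt P-P\le4\Lambda^2$. These give the two claims. □

*Examples for Remark 1.* The inequalities in CP both carry the constant $16$.

- **The threshold.** Take $n=M=G=1$, $x_1=1$, $w=1/2$ and uniform $\pm1$ noise. With $\lambda=\sqrt{\log(1/\delta)}<1/5$, the error is always at least $1-\lambda>4\lambda$. So the first inequality fails with probability one.
- **The power of $\phi$.** Take $M=G=1$, $x_i=\phi<1/16$, $w=1$, no noise, and $n$ large enough to allow $\lambda<\phi^2$. The error is $\lambda/\phi^2>16\lambda/\phi$.
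- **The minimum.** Take two singleton groups, rows alternating between $(1,t)/\sqrt2$ and $(0,t)/\sqrt2$, $\mathbf w=\mathbf e_1$, no noise, and $n$ large and even. Compatibility holds with $\phi^2=1/8$ for all $t\in(0,1]$. For $\lambda_1<1/6$ and $\lambda_2=t\lambda_1/2$, the optimality conditions give $\Delta=(-6\lambda_1,2\lambda_1/t)$. This is not $O(\lambda_1)$ as $t\to0$. □

## B PROOFS OF PROPOSITION 1 AND THEOREM 2

### B.1 THE COUNTEREXAMPLE

*Proof of Proposition 1.* The assumptions hold because $\Sigma=\mathbf e_1\mathbf e_1^\top/4$. Put $\omega=w_1$ and $\tau=N\omega=N^{3/4}/\log N$. After the burn-in, $\epsilon_n=c/\sqrt n$ for a constant $c$. Take $N$ so large that $c^2<z_N<N/4$. Below, $C$ denotes constants that depend only on $\widetilde\lambda$, $\delta$ and $M$.

Let $v_n$ be the first coordinate of $\widehat{\mathbf w}_n$, and let $I_n=\mathbb I\{\mathbf x_n=\mathbf e_1\}$. Then
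$$\sum_{i\le n}(2\widehat y_i-\omega)=U_n+V_n,\qquad U_n=\sum_{i\le n}\frac{\eta_i}{p_i},\qquad V_n=\sum_{i\le n}\Big(\frac{I_i}{p_i}-1\Big)(\omega-v_{i-1}).$$
The lasso obtains $v_n$ by soft-thresholding $\frac1n\sum_{i\le n}2\widehat y_i$ at level $4\sqrt{\log(G/\delta)/n}$. Hence
$$|n(v_n-\omega)-U_n-V_n|\le C\sqrt n .\tag{5}$$
Whatever the past, $p_n$ equals $\epsilon_n/2$ with probability $\epsilon_n/2$, and equals $1-\epsilon_n/2$ otherwise. So the variables $p_1,\eta_1,p_2,\eta_2,\dots$ are independent, and $\mathbb Ep_n^{-2}\le C\sqrt n$.

*The term $V_n$ is small.* The ratio $I_n/p_n$ has conditional mean $1$, so $V_n$ is a martingale. With $b_n=\mathbb E(v_n-\omega)^2$, we get
$$\mathbb EU_n^2\le Cn^{3/2},\qquad \mathbb EV_n^2\le C\sum_{i\le n}\sqrt i\,b_{i-1}.$$
By (5),
$$b_n\le Cn^{-1/2}\big(1+\max_{i<n}b_i\big),\qquad b_0\le1 .\tag{6}$$
Once $Cn^{-1/2}\le1/2$, the quantity $\max(1,b_0,\dots,b_n)$ stops growing. It is therefore bounded uniformly in $n$ and $N$. Then (6) gives $b_n\le C/\sqrt n$, and so $\mathbb EV_n^2\le Cn$. Thus $\mathbb P[|V_n|>\tau]=o(1)$, uniformly in $n\le N$.

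*The term $U_n$ is large.* Given $(p_i)$, the variable $U_n$ is a centered Gaussian with variance $\sum_{i\le n}p_i^{-2}$. The number of $i\in(N/4,N/2]$ with $p_i=\epsilon_i/2$ has mean of order $\sqrt N$, and variance at most its mean. Each such $i$ has $p_i^{-2}\ge N/c^2$. By Chebyshev's inequality, $\sum_{i\le N/2}p_i^{-2}\ge N^{3/2}/C$ with probability $1-o(1)$. Since $\tau=o(N^{3/4})$, we obtain $\mathbb P[U_n<-3\tau]\ge1/2-o(1)$, uniformly for $N/2\le n\le N$.

*Conclusion.* For large $N$, both $n\omega$ and the right side of (5) are at most $\tau$. Hence $\mathbb P[v_n<0]\ge1/2-o(1)$ for $N/2\le n\le N$. When $v_n<0$, the next greedy arm is $\mathbf 0$. So the fraction $F$ of the last $N/2$ rounds in which $\mathbf 0$ is played has $\mathbb EF\ge1/2-o(1)$.

As $\mathbb EF\le\frac14+\frac34\mathbb P[F\ge\frac14]$, we get $\mathbb P[F\ge\frac14]\ge\frac13-o(1)$. On this event the regret is at least $N\omega/8=\tau/8$. □

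**Remark 3.** The text of CP defines $p_n$ as above. Their pseudocode instead sets $p_n=\epsilon_n/2$ in every exploration round of this example, and $p_n=1-\epsilon_n/2$ otherwise. The proposition also holds under that reading.

The only new feature is that the increments of $V_n$ have conditional mean $d_n=\kappa_n(\omega-v_{n-1})$. Here $\kappa_n\in[0,1]$ vanishes if $v_{n-1}<0$ or $n=1$. Put $Z_n=U_n+V_n$. By (5), $Z_{n-1}+d_n$ is a convex combination of $Z_{n-1}$ and a number of size at most $C\sqrt{n-1}$, the latter with weight $\kappa_n/(n-1)$. Hence $(Z_{n-1}+d_n)^2\le Z_{n-1}^2+C$, and
$$\mathbb EZ_n^2\le\mathbb EZ_{n-1}^2+C\sqrt n\,(1+b_{n-1}).$$
So (6) still holds, and the martingale part of $V_n$ has second moment at most $Cn$. Since $\sum_{i\le n}d_i\le\tau$, the rest of the proof applies with $4\tau$ in place of $3\tau$.

### B.2 THE REGRET BOUND

*Proof of Theorem 2.* We must show that $R(N,\mathbf w)\le16B$. Since $r_n\le2$, we may assume $N>8B$. Together with $\phi\le1$ and $L>1/2$, this gives
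$$B>8L/\phi^2,\qquad N>32/\phi^2,\qquad z\le2B<N,\qquad\gamma\le1/6 .$$

**Step 1: screening.** Since $\sum_i\bar x_{n,i}^2\le1$, we always have $|S|\le2/\phi^2$.

Let $w_i\ne0$. The variables $\bar x_{n,i}^2\in[0,1]$ are independent, and by (3) their mean is at least $\phi^2$. Using Markov's inequality and $e^{-t}\le1-\frac58t$ on $[0,1]$,
$$\mathbb P[i\notin S]\le e^{z\phi^2/2}\big(1-\tfrac58\phi^2\big)^z\le e^{-z\phi^2/8}\le e^{-L}\le\delta/m .$$
So $S$ contains the support of $\mathbf w$ with probability at least $1-\delta$.

Condition on an outcome of the first $z$ rounds for which it does. Coordinates outside $S$ now affect neither the rewards nor the policy. We delete them and work in $\mathbb R^S$.

**Step 2: one supermartingale.** For $n\ge z$, let
$$W_n=\int\exp\Big(\sum_{z<i\le n}\big[\ell_i(\mathbf w)-\ell_i(\boldsymbol\theta)\big]\Big)q(d\boldsymbol\theta).$$
Then $W_z=1$ and $W_n/W_{n-1}=\int e^{\ell_n(\mathbf w)-\ell_n(\boldsymbol\theta)}q_n(d\boldsymbol\theta)$. With $u=\mathbf x_n^\top(\boldsymbol\theta-\mathbf w)$,
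$$\ell_n(\mathbf w)-\ell_n(\boldsymbol\theta)=\tfrac12\eta_nu-\tfrac14u^2+\gamma\big(h_n(\boldsymbol\theta)-h_n(\mathbf w)\big).\tag{7}$$

Let $\mathbb E_n$ denote expectation given the earlier rounds and $\mathcal K_n$. Under it, let $\boldsymbol\theta\sim q_n$ be independent of $(\boldsymbol\theta_n,\eta_n)$. Put $a=h_n(\boldsymbol\theta)-\mathbf x_n^\top\mathbf w$, and note that $|a|,|u|\le3$. Integrating out the noise in (7) gives
$$\begin{aligned}\mathbb E_n\Big[e^{\gamma r_n}\frac{W_n}{W_{n-1}}\Big]&\le\mathbb E_ne^{\gamma a-u^2/8}\le\tfrac12\,\mathbb E_n\big[e^{2\gamma a}+e^{-u^2/4}\big]\\&\le1+18\gamma^2+\gamma\,\mathbb E_na-\tfrac1{24}\mathbb E_nu^2 .\end{aligned}\tag{8}$$
The last step uses $e^t\le1+t+t^2$ on $[-1,1]$ and $e^{-t}\le1-t/3$ on $[0,9/4]$.

Let $\mathbf H=\mathbb E_n[\mathbf x_n\mathbf x_n^\top]$, with pseudo-inverse $\mathbf H^+$. Almost surely, $\mathbf x_n$ lies in the range of $\mathbf H$. The vectors $\boldsymbol\theta$ and $\boldsymbol\theta_n$ have the same law, and $h_n(\boldsymbol\theta_n)=\mathbf x_n^\top\boldsymbol\theta_n$. By Cauchy–Schwarz and the AM–GM inequality,
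$$\begin{aligned}\gamma\,\mathbb E_na&=\gamma\,\mathbb E_n\big[\mathbf x_n^\top(\boldsymbol\theta_n-\mathbf w)\big]\\&\le6\gamma^2\,\mathbb E_n\big[\mathbf x_n^\top\mathbf H^+\mathbf x_n\big]+\tfrac1{24}\mathbb E_n\big[(\boldsymbol\theta_n-\mathbf w)^\top\mathbf H(\boldsymbol\theta_n-\mathbf w)\big]\\&=6\gamma^2\operatorname{rank}\mathbf H+\tfrac1{24}\mathbb E_nu^2 .\end{aligned}$$
Since $\operatorname{rank}\mathbf H\le|S|\le2/\phi^2$, the right side of (8) is at most $1+30\gamma^2/\phi^2$. Write $R'=\sum_{n>z}r_n$. Iterating over the rounds gives
$$\mathbb E\big[e^{\gamma R'}W_N\big]\le e^{30\gamma^2N/\phi^2}=e^{5L/6}.\tag{9}$$

**Step 3: $W_N$ is never small.** Fix a set $A\subseteq S$ of size $\min(m,|S|)$ that contains the support of $\mathbf w$. Let $\nu$ be uniform on the ball in $\mathbb R^A$ with center $\mathbf w$ and radius $N^{-1/2}$. Counting subsets, comparing volumes and using $2|S|\le N$, we get
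$$q\ge|S|^{-m}(2\sqrt N)^{-m}\,\nu\ge N^{-3m/2}\,\nu .$$
Now average (7) over $\boldsymbol\theta\sim\nu$. The first term has mean zero, the second is at least $-1/(4N)$, and the third has nonnegative mean because $h_n$ is convex. By Jensen's inequality, for every outcome,
$$W_N\ge N^{-3m/2}e^{-1/4}\ge N^{-2m}.$$

Hence (9) gives $\mathbb Ee^{\gamma R'}\le N^{2m}e^{5L/6}=\delta\,e^{11L/6}$. By Markov's inequality, $R'\le11L/(6\gamma)=11B$ with conditional probability at least $1-\delta$.

The first $z$ rounds cost at most $2z\le4B$. Adding the two failure probabilities, $R(N,\mathbf w)\le15B\le16B$ with probability at least $1-2\delta$. □
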